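# What orders the emergence of features in hierarchical multi-index models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical multi-index model with fixed label noise, features are learned in decreasing order of strength. We ask what sets the order in general. We view the label as the output of a multiple-access channel whose users are the features, and define the *share* $h_k$ of feature $k$ as its rate at the max–min fair point. For even links and arbitrary coefficients, we prove that $1/h_k$ is the Bayes-optimal emergence threshold up to logarithmic factors: no feature is detectable below its threshold, and most are recovered above it. At fixed noise, the share is of the order of the squared coefficient. For threshold units with exact labels, it is an arithmetic quantity. With coefficients $1/k$, typical features emerge in decreasing order of the largest prime factor of $k$, and the learning curve is Dickman's function. With coefficients $\lambda^k$, almost all features emerge in one window, located by the Mahler measure of $\lambda$. This window is bounded uniformly in $\lambda$ if and only if Lehmer's conjecture holds for real algebraic numbers.

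## 1 Introduction

A common explanation of neural scaling laws is that a target consists of many features of decreasing importance, acquired one after another as data accumulate. Defilippis, Krzakala, Loureiro and Maillard (2026a) made this precise for the labels
$$y=\sum_{k=1}^m a_k\,g_k(\langle w_k,x\rangle)+\sqrt\Delta\,\xi .$$
With $n=\alpha d$ samples in dimension $d$, power-law coefficients and fixed $\Delta>0$, feature $k$ becomes detectable at $\alpha\asymp a_k^{-2}$. Their lower bound reveals all the other features to the learner, so the only obstacle it sees is the noise. It says nothing as $\Delta\to0$, where features can be hidden only by each other. This raises a question: *when the features compete for the information in one scalar label, which are learned first, and when?*

The answer is that the learner divides the information in the label among the features as evenly as possible. Our **main contributions** are:

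1. **An emergence law for arbitrary hierarchies.** We assign each feature a share $h_k$, computed from the law of a single sample. Up to logarithms, the number of features that have emerged at $\alpha$ is the number of shares above $1/\alpha$. The constants do not depend on the width, the coefficients or the links.

2. **Scale-free hierarchies are ordered by prime factors.** Take threshold units, exact labels and $a_k=k^{-\gamma}$. For integer $\gamma$, a typical feature emerges at $\alpha\approx m/\mathsf p(k)$, where $\mathsf p(k)$ is the largest prime factor of $k$. For other rational $\gamma$, the fraction of hidden features follows a power law whose exponent is set by the *denominator* of $\gamma$. For generic $\gamma$ there is no cascade.

3. **Geometric hierarchies and Lehmer's problem.** For $a_k=\lambda^k$, the sample complexity is bounded in the width and is governed by the Mahler measure of $\lambda$.

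4. **Arithmetic of the spectral estimator.** At small noise, spectral thresholds stay bounded when $1/\lambda$ is an irrational Pisot number. They diverge for almost every $\lambda>2^{-1/2}$, although the optimal sample complexity stays bounded.

**Further related works —** Cascades of feature recovery have been derived for SGD (Ren et al., 2025), for compositional targets (Wortsman-Zurich et al., 2026) and for Bayesian networks of extensive width (Nguyen and Barbier, 2026). In all of them the order is the order of strength. Equal coefficients give the committee machine (Aubin et al., 2018; Defilippis et al., 2026b). Under regularity assumptions, Aubin et al. express the free entropy as a variational problem over $m\times m$ matrices. Our proofs do not use that formula.

The multiple-access viewpoint comes from sparse support recovery (Jin et al., 2011; Scarlett and Cevher, 2017), where the unknowns are discrete. Here they are continuous directions that can mix with one another, and we need both to rule out this mixing and to prove that an overlap is exactly zero. We use overlap concentration in the manner of Barbier (2021), the cumulative information argument of Haussler et al. (1994), and the entropic form of hypercontractivity (Carlen and Cordero-Erausquin, 2009). That exact labels can be exploited arithmetically is known from lattice methods (Zadik and Gamarnik, 2018). Bleicher and Erdős (1975) used large primes to separate subsums of the harmonic series.

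## 2 Setting

**Definition 2.1 (Data).** Let $W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}$ be uniform among matrices with orthonormal columns. Given $W$, we observe $n=\lfloor\alpha d\rfloor$ independent copies of $(x,y)$, where
$$x\sim\mathcal N(0,I_d),\qquad z=W^\top x,\qquad y=\sum_{k=1}^m a_kg_k(z_k)+\sqrt\Delta\,\xi ,$$
and $\xi\sim\mathcal N(0,1)$ is independent. The coefficients $a_k\ne0$, the links and $\Delta$ are known. We assume $\alpha\ge2$, and let $d\to\infty$ with all other parameters fixed.

**Assumption 2.2.** The links are even and nonconstant, and one of the following holds.

- *Smooth case:* $\Delta>0$, $\sum_ka_k^2\le1$, $\mathbb Eg_k(z_k)^4<\infty$ and $\mathbb Eg_k'(z_k)^2\le1$. We set $\Lambda=2+\frac12\log(1+\alpha/\Delta)$.
- *Threshold case:* $\Delta\ge0$ and $g_k(t)=\operatorname{sign}(|t|-\kappa)$, where $\kappa$ is the median of $|z_k|$. We set $\Lambda=\log(2e\alpha)$.

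In the threshold case the outputs $\epsilon_k=g_k(z_k)$ are independent uniform signs. This link has a nonzero second Hermite coefficient, so it belongs to the class studied by Defilippis et al. (2026a).

**Definition 2.3 (Error and hidden features).** An estimator is a possibly randomized map from the data to an $m$-dimensional subspace $V\subset\mathbb R^d$. Its error on feature $k$ is
$$\mathrm{err}_k=\mathbb E\,\operatorname{dist}(w_k,V)^2 .$$
Feature $k$ is *hidden* at $\alpha$ if $\mathrm{err}_k\to1$ for every estimator. Upper bounds on errors refer to the $\limsup$ as $d\to\infty$.

**Definition 2.4 (Shares).** For $S\subseteq[m]$, let
$$\mathsf H(S)=I(z_S;\,y\mid z_{S^c}).$$
Write $v(S)=\sum_{k\in S}v_k$. The vector of *shares* $h$ is the point of least Euclidean norm in
$$\{v\in\mathbb R^m:\ v(S)\le\mathsf H(S)\text{ for all }S,\quad v([m])=\mathsf H([m])\}.$$

This polytope is the dominant face of the rate region of the multiple-access channel $z\mapsto y$, and $h$ is its max–min fair point (Fujishige, 1980). In the threshold case with $\Delta=0$, $\mathsf H(S)$ is the Shannon entropy of $\sum_{k\in S}a_k\epsilon_k$. Logarithms are natural.

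## 3 Main results

We first state the general law, then apply it to scale-free and geometric hierarchies, and finally compare it with the spectral estimator.

### 3.1 Emergence thresholds for arbitrary hierarchies

**Theorem 3.1 (Emergence law).** Under Assumption 2.2, the following hold with a universal constant $c>0$.

**(a)** Every feature with $h_k\le c/(\alpha\log^2\alpha)$ is hidden. In the threshold case, $h_k<1/(4\alpha)$ suffices.

**(b)** There is an estimator such that, for every $t>0$ with $B=\{k:h_k\ge t\}$ nonempty,
$$\frac1{|B|}\sum_{k\in B}\mathrm{err}_k\le\frac{\Lambda}{\alpha t}.$$

In particular, the number $N(\alpha)$ of features that are not hidden satisfies
$$\tfrac12\,\#\Big\{k:h_k\ge\frac{2\Lambda}\alpha\Big\}\le N(\alpha)\le\#\Big\{k:h_k>\frac c{\alpha\log^2\alpha}\Big\}.$$

Part (b) follows from a more flexible statement. Given a set $B$ and an ordering of it, write $z_{<k}$ for the coordinates in $B$ that precede $k$. The *chain vector* of this ordering is $v_k=I(z_k;y\mid z_{<k})$, $k\in B$.

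**Proposition 3.2.** A single estimator satisfies, for every ordered set $B\subseteq[m]$ with chain vector $v$,
$$\sum_{k\in B}v_k\,\mathrm{err}_k\le\frac{|B|\Lambda}\alpha .$$

Both results are proved in Appendix A. All error bounds below concern this estimator.

**Remark 3.3 (Fixed noise).** For a centered function $\varphi$ with $|\varphi|\le1$, the Pinsker and Cauchy–Schwarz inequalities give
$$I(z_k;y)\ge\tfrac12\,\mathbb E\big(\mathbb E[\varphi(z_k)\mid y]\big)^2\ge\frac{a_k^2\,(\mathbb E\varphi g_k)^2}{2\operatorname{Var}y}.\tag{1}$$
Also $I(z_k;y)\le h_k\le\mathsf H(\{k\})\le a_k^2/(2\Delta)$. So for a common link, normalized coefficients and fixed $\Delta>0$, we have $h_k\asymp a_k^2$. Proposition 3.2 with $B=\{k\}$ gives $\mathrm{err}_k=O(\Lambda/(\alpha a_k^2))$.

This recovers the thresholds of Defilippis et al. (2026a) up to logarithms. No Hermite coefficient is involved, which confirms their expectation that the information-theoretic exponent ignores the noise sensitivity exponent.

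### 3.2 Scale-free hierarchies with exact labels

Let $\mathsf p(k)$ be the largest prime factor of $k$, with $\mathsf p(1)=1$. By Dickman's theorem (1930), the proportion of $k\le m$ with $\mathsf p(k)\le m^{1/v}$ tends to a positive limit $\varrho(v)$, which is continuous in $v$.

**Theorem 3.4 (Arithmetic scaling laws).** Consider the threshold case with $\Delta=0$ and $a_k=k^{-\gamma}$, $\gamma>0$.

**(a)** For all but countably many $\gamma$, every feature satisfies $\mathrm{err}_k\le\Lambda/(\alpha\log2)$, whatever the width.

**(b)** Let $\gamma$ be an integer. Every feature satisfies
$$\mathrm{err}_k\le\frac m{\mathsf p(k)}\cdot\frac\Lambda{\alpha\log 2}.$$
Outside a set of $O_\gamma(m/\log m)$ indices, feature $k$ is hidden whenever $\alpha\le m/(\mathsf p(k)\log^3m)$. At $\alpha=m^u$ with $0<u<1$, the fraction of hidden features and the mean error both converge, as $m\to\infty$, to
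$$\varrho\Big(\frac1{1-u}\Big).$$

**(c)** Let $\gamma=r/s$ in lowest terms, with $s\ge2$. As $m\to\infty$ and then $\alpha\to\infty$, the fraction of hidden features is $\alpha^{-(s-1)+o(1)}$.

For $a_k=1/k$, the primes in $(m/2,m]$ index some of the weakest features, yet they are recovered at bounded $\alpha$. A positive fraction of the features in the same range, of the same strength up to a factor of two, are still hidden at $\alpha=m^{0.99}$. At $\alpha=\sqrt m$, the recovered fraction is $1-\varrho(2)=\log2$.

### 3.3 Geometric hierarchies and Lehmer's problem

If $\lambda$ has minimal polynomial $c_0\prod_i(X-\lambda_i)$ over $\mathbb Z$, its Mahler measure is $M(\lambda)=|c_0|\prod_i\max(1,|\lambda_i|)$. Set $M(\lambda)=\infty$ for transcendental $\lambda$, and
$$\ell(\lambda)=\min\{1,\log M(\lambda)\}.$$
Lehmer's conjecture, restricted to real algebraic numbers, states that $\inf_{0<\lambda<1}\ell(\lambda)>0$.

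**Theorem 3.5.** Consider the threshold case with $\Delta=0$ and $a_k=\lambda^k$, $0<\lambda<1$. Let $\mathfrak h=\lim_m\mathsf H([m])/m$ be the Garsia entropy of $\lambda$.

**(a)** If $\alpha<1/(4\mathfrak h)$, all but $o(m)$ features are hidden. For every $\alpha$ and $m$, the mean error is at most $\Lambda/(\alpha\mathfrak h)$.

**(b)** Let $\alpha_\star(\lambda)$ be the infimum of the $\alpha\ge2$ at which at most half of the features are hidden, for all large $m$. With universal constants,
$$\frac c{\ell(\lambda)}\le\alpha_\star(\lambda)\le\frac C{\ell(\lambda)}\log\frac2{\ell(\lambda)} .$$
Hence $\sup_\lambda\alpha_\star(\lambda)<\infty$ if and only if Lehmer's conjecture holds for real algebraic numbers.

### 3.4 The spectral estimator at small noise

Spectral estimators use the extreme eigenvectors of $\sum_i\mathcal T(y_i)x_ix_i^\top$. We define the spectral threshold of feature $k$ by the formula for optimal preprocessing (Mondelli and Montanari, 2018; Kovačević et al., 2025), evaluated in direction $k$:
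$$\alpha_k^{\rm sp}=\Big(\mathbb E\big(\mathbb E[z_k^2-1\mid y]\big)^2\Big)^{-1}.$$
A Pisot number is a real algebraic integer larger than one whose other conjugates lie in the open unit disc.

**Theorem 3.6.** Consider the threshold case with $a_k=\lambda^k$, $0<\lambda<1$, and $\sqrt\Delta=\lambda^K$, $K\le m$. Thus $K$ features lie above the noise level.

**(a)** For every $\lambda$,
$$\frac1K\sum_{k\le K}\mathrm{err}_k\le\frac{4\Lambda}{(1-\lambda^2)\,\alpha}.$$

**(b)** If $1/\lambda$ is an irrational Pisot number, then $\alpha_k^{\rm sp}\le C_\lambda$ for all $k\le K\le m$.

**(c)** For almost every $\lambda\in(2^{-1/2},1)$, $\liminf_{m\to\infty}\alpha_k^{\rm sp}$ tends to infinity with $k$, uniformly in $K$.

The smallest Pisot number gives $\lambda\approx0.755$, inside the interval of (c). An arbitrarily small change of this $\lambda$ therefore creates an unbounded cascade for the spectral estimator, while (a) continues to hold. Theorems 3.4–3.6 are proved in Appendices B and C.

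## 4 Conclusion and limitations

Features emerge according to their fair share of the information in a label. At fixed noise, the share is a function of strength up to constants. For threshold units with precise labels, it depends on the additive relations among the coefficients.

The results have four limitations. The bounds match only up to logarithms. Theorem 3.1(b) controls an average over features, whereas (a) holds for each one. The estimator is a posterior computation and is not claimed to be efficient. Finally, Theorems 3.4 and 3.5 use exact labels and weight all features equally. They describe how much of the representation is recovered, while the prediction error is dominated by the strongest features.

## A Proof of Theorem 3.1 and Proposition 3.2

Both bounds use a weak side observation
$$Y_A=\sqrt d\,WA+G,$$
where $A$ is an $m\times m$ matrix and $G$ has independent standard Gaussian entries. Let $\mathcal D_i$ be the first $i$ samples and $\mathcal F_i=\sigma(\mathcal D_i,Y_A)$. Let $U$ be drawn from the posterior of $W$ given $\mathcal F_i$, conditionally independently of $W$.

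Lemma D.2 provides $A=A_d\to0$ and deterministic diagonal matrices $0\preceq Q_i\preceq I$ such that, uniformly over all but $o(n)$ indices $i<n$,
$$\mathbb E\|W^\top U-Q_i\|\to0 .\tag{2}$$
The side observation carries little information: $I(W;Y_A)\le\frac d2\|A\|_F^2=o(d)$.

### A.1 Lower bound

Fix $k$, and put $t=h_k$ and $S=\{j:h_j\le t\}$. Reveal the directions outside $S$. Subtracting their contributions and projecting them out of the inputs leaves the model with features $S$, in dimension $d-|S^c|$. By Lemma D.1, we may therefore assume that $S=[m]$ and that some convex combination of chain vectors of $[m]$ has all entries at most $t$. Write $\mathsf H=\mathsf H([m])$.

Take $\alpha'>\alpha$ and apply Lemma D.2 at $\alpha'$. Choose $i\in[n,\alpha'd]$ satisfying (2), and pass to any subsequence along which $Q_i\to Q=\operatorname{diag}(q)$. It suffices to prove $q=0$. Indeed, then
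$$\mathbb E\big\|\mathbb E[w_kw_k^\top\mid\mathcal F_i]\big\|_F^2=\mathbb E\langle w_k,u_k\rangle^2\to0,$$
and Cauchy–Schwarz shows that the projection of $w_k$ on any estimated $m$-dimensional subspace vanishes in the limit.

Write $\mathcal D_i=(X,\mathbf y)$. Let $\mathcal K$ be the relative entropy of the law of $(W,U,X,\mathbf y)$ with respect to the product of its four marginals. We estimate $\mathcal K$ in two ways.

**From above.** The labels are i.i.d. with some law $P_y$, so $I(\mathbf y;W,X)=i\mathsf H$. Moreover,
$$I(U;W,X,\mathbf y)\le I(U;\mathcal F_i)=I(W;\mathcal F_i)\le i\mathsf H+o(d).$$
Since $W$ and $X$ are independent, $\mathcal K$ is the sum of these two quantities. Thus
$$\mathcal K\le2i\mathsf H+o(d).\tag{3}$$

**From below.** Let $\mu_d$ be the law of $(W^\top x_1,U^\top x_1,y_1)$. Let $\pi_d$ be the law of $(W^\top x,U^\top x)$ for a fresh input $x$. Condition on $(W,U)$. Superadditivity of relative entropy against a product measure, exchangeability of the samples, and data processing give
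$$\mathcal K\ge I(W;U)+i\,\mathrm{KL}(\mu_d\,\|\,\pi_d\otimes P_y).\tag{4}$$

Realize $W$ as the polar factor of a Gaussian matrix $\Gamma$. Then $\mathbb E[\Gamma\mid W]=c_dW$ with $c_d\sim\sqrt d$. By Jensen's inequality, $\mathbb Ee^{\langle M,W\rangle}\le e^{\|M\|_F^2/(2c_d^2)}$ for every fixed $M$. The Donsker–Varadhan inequality, with test function $d\operatorname{tr}(QW^\top U)$, now gives
$$I(W;U)\ge\tfrac d2\|q\|^2-o(d).\tag{5}$$

Write $(z,z',y)$ for the coordinates under $\mu_d$. Both $(z,y)$ and $(z',y)$ have the law of Definition 2.1. So $\mu_d$ converges along a further subsequence to some $\mu$ with the same property. By (2), $\pi_d\to\bigotimes_j\pi_{q_j}$, where $\pi_q$ is the law of a standard Gaussian pair with correlation $q$. Lower semicontinuity and the chain rule give, for any ordering of $[m]$,
$$\liminf\mathrm{KL}(\mu_d\,\|\,\pi_d\otimes P_y)\ge\sum_j\mathbb E\,\mathrm{KL}\big(\mu(z_j,z_j'\mid\mathcal G_j)\,\big\|\,\pi_{q_j}\big),\tag{6}$$
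where $\mathcal G_j=\sigma(y,z_{<j},z'_{<j})$.

Let $v$ be the chain vector of the ordering. Since $y$ depends on $z_j$ only through $g_j(z_j)$,
$$I(g_j(z_j);\mathcal G_j)\ge I(g_j(z_j);y,z_{<j})=v_j,$$
and the same holds for $z_j'$. Apply Lemma D.3 to each term of (6), use $\sum_jv_j=\mathsf H$, and average over the orderings in our convex combination. The left side of (6) is then at least $2\mathsf H-\eta\|q\|^2$, where
$$\eta=2^{11}R^4t+36e^{-R^2/4}\qquad\text{for any }R\ge1.$$
In the threshold case we may take $\eta=2t$.

Combining this with (3)–(5) yields
$$\tfrac12\|q\|^2\le\alpha'\eta\,\|q\|^2 .$$
So $q=0$ if $\alpha\eta<\frac12$ and $\alpha'$ is close enough to $\alpha$. In the threshold case this condition reads $t<1/(4\alpha)$. In general, take $R^2=4\log(200\alpha)$. Then $36\alpha e^{-R^2/4}=0.18$, and the condition holds for $t\le c/(\alpha\log^2\alpha)$. This proves (a). ∎

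### A.2 Upper bound

We prove Proposition 3.2. Part (b) then follows, because for $B=\{k:h_k\ge t\}$ the vector $h_B$ is a convex combination of chain vectors of $B$ (Lemma D.1).

**The estimator.** For $f$ in Gaussian $L^2$, let
$$\mathsf Sf(x)=\mathbb E_{x'}f\big((x+x')/\sqrt2\big),\qquad \mathsf M(f)=\mathbb E_x\big[\nabla\mathsf Sf\,(\nabla\mathsf Sf)^\top\big],$$
with $x'$ standard Gaussian. By Hermite expansion, $\nabla\mathsf S$ has operator norm at most one.

Draw $i$ uniformly from $\{0,\dots,n-1\}$, and let $\hat f_i(x)=\mathbb E[y\mid x,\mathcal D_i]$ be the Bayes predictor for a fresh pair $(x,y)$. Return the top $m$-dimensional eigenspace $V_i$ of $\mathsf M(\hat f_i)$. This estimator does not use $Y_A$.

By the chain rule,
$$\sum_{i<n}I(y_{i+1};Y_A\mid x_{i+1},\mathcal D_i)\le I(W;Y_A)=o(d).$$
So all but $o(n)$ indices satisfy, uniformly, both (2) and
$$I(y;Y_A\mid x,\mathcal D_i)\to0.\tag{7}$$
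Call these indices good. In Steps 1–3, we follow a sequence of good indices along which $Q_i\to Q=\operatorname{diag}(q)$.

**Step 1: the predictive law.** Let $\bar W=\mathbb E[W\mid\mathcal F_i]$. Taking conditional expectations in (2) gives $W^\top\bar W\to Q$ and $\bar W^\top\bar W\to Q$ in probability. Orthonormalize the columns $\bar w_k$ with $q_k>0$. This gives $\mathcal F_i$-measurable orthonormal vectors $\hat w_k$ with $W^\top\hat w_k\to\sqrt{q_k}\,e_k$. Complete them arbitrarily to an orthonormal frame $\hat W$.

Consider the auxiliary model
$$z_k=\sqrt{q_k}\,\omega_k+\sqrt{1-q_k}\,\zeta_k,$$
with $\omega,\zeta$ independent standard Gaussian vectors. Put $\mathsf P_q\varphi(\omega)=\mathbb E[\varphi(z)\mid\omega]$. For every $\varphi$ in Gaussian $L^2$,
$$\mathbb E\Big(\mathbb E[\varphi(W^\top x)\mid x,\mathcal F_i]-\mathsf P_q\varphi(\hat W^\top x)\Big)^2\to0.\tag{8}$$
For bounded continuous $\varphi$, expand the square. The first term equals $\mathbb E\varphi(W^\top x)\varphi(U^\top x)$, and the convergence of the overlaps shows that each of the three expectations tends to $\mathbb E(\mathsf P_q\varphi)^2$. Both operators in (8) are $L^2$ contractions, so the general case follows by density.

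**Step 2: the error.** By (7), Pinsker's inequality and truncation of $y$,
$$\mathbb E\big(\hat f_i(x)-\mathbb E[y\mid x,\mathcal F_i]\big)^2\to0 .$$
Together with (8), this gives $\mathbb E\|\hat f_i-f^q\|_{L^2}^2\to0$, where
$$f^q(x)=\sum_ka_k\,(\mathsf P_{q_k}g_k)(\langle\hat w_k,x\rangle).$$
Hence $\|\mathsf M(\hat f_i)-\mathsf M(f^q)\|_{\rm op}\to0$ in probability.

Derivatives of even functions are centered, so $\mathsf M(f^q)=\sum_k\beta_k\hat w_k\hat w_k^\top$. Here $\beta_k$ does not depend on $d$, and it is positive whenever $q_k>0$. For those $k$ it follows that $\operatorname{dist}(\hat w_k,V_i)\to0$. Therefore, for all $k$,
$$\limsup\mathbb E\operatorname{dist}(w_k,V_i)^2\le1-q_k.\tag{9}$$

**Step 3: the information in the next label.** Write $g_B=(g_k(z_k))_{k\in B}$. By (8), the conditional law of $(g_B,y)$ given $(x,\mathcal F_i)$ converges in distribution, as a random measure, to its law given $\omega$ in the auxiliary model. Mutual information is nonnegative and weakly lower semicontinuous. Hence
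$$\liminf I(g_B;y\mid x,\mathcal F_i)\ge I(g_B;y\mid\omega)=I(z_B;y\mid\omega).$$
Since $\omega_{B^c}$ is independent of $(z_B,\omega_B)$,
$$I(z_B;y\mid\omega)\ge I(z_B;y\mid\omega_B)=v(B)-I(\omega_B;y).$$
Moreover,
$$I(\omega_B;y)=\sum_{k\in B}I(\omega_k;y,\omega_{<k})\le\sum_{k\in B}I(\omega_k;y,z_{<k})\le\sum_{k\in B}q_kv_k .$$
The last step uses the Gaussian logarithmic Sobolev inequality: the Ornstein–Uhlenbeck kernel with correlation $\sqrt q$ contracts relative entropy to the Gaussian by a factor $q$.

Combining these bounds with (9), and using compactness of $[0,1]^m$, we obtain uniformly over good $i$
$$\sum_{k\in B}v_k\,\mathbb E\operatorname{dist}(w_k,V_i)^2\le I(g_B;y\mid x,\mathcal F_i)+o(1).\tag{10}$$

**Step 4: the total information.** Now let $(X,\mathbf y)=\mathcal D_n$, and let $\mathbf g_B$ collect the values of $g_B$ on all $n$ samples. By the chain rule,
$$\sum_{i<n}I(g_B;y\mid x,\mathcal F_i)\le I(\mathbf g_B;\mathbf y\mid X,Y_A).$$
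We show that the right side is at most $|B|d\Lambda+o(d)$. Averaging (10) over $i$ then finishes the proof.

In the threshold case, the outputs of one feature are determined by the cell containing $w_k$ in an arrangement of $2n$ affine hyperplanes in $\mathbb R^d$. There are at most $(2en/d)^d$ cells. So the entropy of $\mathbf g_B$ given $X$ is at most $|B|d\Lambda$.

In the smooth case, the right side is at most $I(W_B;\mathbf y\mid X)+I(W;Y_A)$. Generate $W_{B^c}$ by Gram–Schmidt against $W_B$, starting from independent uniform unit vectors $W^0$. Then $\mathbb E\|W_{B^c}-W^0\|^2\to0$. Since $W^0$ is independent of $(W_B,X)$,
$$I(W_B;\mathbf y\mid X)\le I(W_B;\mathbf y\mid X,W^0).$$
Round each column of $W_B$ to a $\delta$-net of the sphere, which has at most $(3/\delta)^d$ points. For unit vectors $w,w'$, Hermite expansion gives
$$\|g_k(\langle w,\cdot\rangle)-g_k(\langle w',\cdot\rangle)\|_{L^2}\le\|w-w'\|.$$
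So the target built from the rounded columns and $W^0$ has mean squared error at most $|B|\delta^2+o(1)$. Comparing the labels with Gaussian labels centered at that target gives
$$I(W_B;\mathbf y\mid X,W^0)\le|B|d\log\frac3\delta+\frac n{2\Delta}\big(|B|\delta^2+o(1)\big).$$
Take $\delta^2=\min(1,\Delta/\alpha)$. ∎

## B Proof of Theorem 3.4

Suppose that $k\in B$, and that $\epsilon_k$ is determined by $y$ and $\epsilon_{B\setminus\{k\}}$. Order $B$ with $k$ last, so that $v_k=\log2$. Proposition 3.2 gives
$$\mathrm{err}_k\le\frac{|B|\Lambda}{\alpha\log2}.\tag{11}$$

**(a)** A nontrivial finite sum $\sum_kc_kk^{-\gamma}$ with $c_k\in\{0,\pm1\}$ vanishes for finitely many real $\gamma$, and there are countably many such sums. For every other $\gamma$, the label determines all the signs. Apply (11) with $B=\{k\}$.

**(b)** Let $p=\mathsf p(k)$, and let $B$ be the set of multiples of $p$ in $[m]$. For $k=1$ we have $B=[m]$, and (11) applies directly. For $k>1$, the label and $\epsilon_{B\setminus\{k\}}$ determine
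$$\frac{1+\epsilon_k}2\,k^{-\gamma}+\sum_{j\notin B}\frac{1+\epsilon_j}2\,j^{-\gamma}.$$
The denominator of this rational number is divisible by $p$ exactly when $\epsilon_k=1$. So (11) applies, with $|B|\le m/p$.

For the converse, let $S_b=\{k\le m:\mathsf p(k)\le b\}$, where $b\ge1$ and $m\ge2$. The least common multiple $L$ of $S_b$ is at most $m^b$. The sum $\sum_{k\in S_b}\epsilon_kk^{-\gamma}$ lies in $L^{-\gamma}\mathbb Z\cap[-m,m]$. Therefore
$$h(S_b)\le\mathsf H(S_b)\le(\gamma+3)\,b\log m.\tag{12}$$
Summing over dyadic values of $b$ gives
$$\sum_k\frac{h_k}{\mathsf p(k)}=O_\gamma(\log^2m).$$
By Markov's inequality, $h_k<\mathsf p(k)\log^3m/(4m)$ outside a set of $O_\gamma(m/\log m)$ indices. Theorem 3.1(a) gives the claim on hidden features.

Now let $\alpha=m^u$ and fix a small $\delta>0$. The features with $\mathsf p(k)\ge m^{1-u+\delta}$ have error $o(1)$, uniformly. All but $o(m)$ of those with $\mathsf p(k)\le m^{1-u-\delta}$ are hidden. Apply Dickman's theorem and let $\delta\to0$.

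**(c)** Write $k=bj^s$, with $b$ free of $s$-th powers, so that $a_k=b^{-r/s}j^{-r}$. By Besicovitch's theorem, positive $s$-th roots of rationals with pairwise irrational ratios are linearly independent over $\mathbb Q$. This applies to the numbers $b^{-r/s}$, since $\gcd(r,s)=1$. Hence the label determines $\sum_j\epsilon_{bj^s}\,j^{-r}$ for each $b$.

Apply (11) with $B$ the block of $b$, which has at most $(m/b)^{1/s}$ elements. A feature can be hidden only if its block has at least $J=\alpha\log2/\Lambda$ elements. The number of such features is at most
$$\sum_{b\le m/J^s}(m/b)^{1/s}\le2mJ^{1-s}.$$

Conversely, fix $\delta>0$ and put $J=\lceil\alpha^{1+2\delta}\rceil$. For each $b\le m/J^s$ free of $s$-th powers, consider
$$\{bj^s:\ j\le J,\ \mathsf p(j)\le\alpha^\delta\}.$$
For large $\alpha$, this set has at least $c_\delta J$ elements, by Dickman's theorem. By the argument for (12), its total share is $O(\alpha^\delta\log\alpha)$. So at least half of its elements have share below $1/(4\alpha)$ and are hidden. The admissible $b$ have positive density, so for large $m$ at least $c_\delta'mJ^{1-s}$ features are hidden. Since $\delta$ is arbitrary, the claim follows. ∎

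## C Proof of Theorems 3.5 and 3.6

**Proof of Theorem 3.5.** The ordering $m,m-1,\dots,1$ has chain vector $v_k=\mathsf H([k])-\mathsf H([k-1])$. Shifting a set of indices rescales the corresponding sum, which preserves its entropy. By submodularity,
$$v_{k+1}\le\mathsf H(\{2,\dots,k+1\})-\mathsf H(\{2,\dots,k\})=v_k .$$
So $v_k$ decreases to $\mathfrak h$, and Proposition 3.2 gives the bound on the mean error.

Let $S$ be the set on which $h$ is smallest. By Lemma D.1,
$$|S|\min_kh_k=\mathsf H(S)\ge v(S)\ge|S|\,\mathfrak h .$$
Thus all shares are at least $\mathfrak h$, while their mean $\mathsf H([m])/m$ tends to $\mathfrak h$. If $\mathfrak h<1/(4\alpha)$, all but $o(m)$ shares are therefore below $1/(4\alpha)$. Theorem 3.1(a) completes the proof of (a).

Breuillard and Varjú (2020) prove that, for every algebraic $\lambda$ and a universal $c>0$,
$$c\min\{\log2,\log M(\lambda)\}\le\mathfrak h\le\min\{\log2,\log M(\lambda)\}.$$
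For transcendental $\lambda$ all the sums are distinct, so $\mathfrak h=\log2$. In both cases $\mathfrak h\asymp\ell(\lambda)$, and (b) follows from (a). ∎

**Proof of Theorem 3.6.** **(a)** Order $[K]$ increasingly. Apply (1) with $\varphi=g_k$ to the model without its first $k-1$ features. This gives
$$v_k\ge\frac{\lambda^{2k}}{2\big(\Delta+\sum_{j\ge k}\lambda^{2j}\big)}\ge\frac{1-\lambda^2}4 .$$
Now use Proposition 3.2.

**(b)** We have $\mathbb E[z_k^2-1\mid y]=c_2\,\mathbb E[\epsilon_k\mid y]$, where $c_2=\mathbb E[\epsilon_k(z_k^2-1)]>0$. So it suffices to bound from below the correlation of $\epsilon_k$ with one bounded function of $y$. By independence,
$$\big|\mathbb E[\epsilon_k\sin(\pi\lambda^{-k-1}y)]\big|\ge|\sin(\pi/\lambda)|\;e^{-\pi^2/(2\lambda^2)}\prod_{j\in\mathbb Z}|\cos(\pi\lambda^j)| .$$
The right side is positive, by the argument of Erdős (1939). Powers of a Pisot number approach the integers geometrically, so the product converges. No factor vanishes, because $\lambda^j$ is irrational for $j\ne0$.

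**(c)** Let $Y'$ be the sum of the noise and of the terms $\lambda^j\epsilon_j$ with $j-k$ odd. Adding independent terms cannot increase total variation distance, so
$$\mathbb E\big(\mathbb E[\epsilon_k\mid y]\big)^2\le\mathbb E\big|\mathbb E[\epsilon_k\mid y]\big|\le d_{\rm TV}(Y',\,Y'+2\lambda^k).$$
By Solomyak (1995), $\sum_j\pm\beta^j$ has a density for almost every $\beta\in(1/2,1)$. Taking $\beta=\lambda^2$, the infinite sums over odd and over even indices have densities $f_1$ and $f_2$.

Because of the Gaussian noise, $Y'$ converges in total variation as $m\to\infty$. The limit of the right side above is at most
$$\max_{l\in\{1,2\}}\tfrac12\|f_l-f_l(\cdot-2\lambda^k)\|_{L^1}.$$
This does not depend on $K$, and it tends to zero as $k\to\infty$. ∎

## D Useful results on shares, overlaps and entropy

**Lemma D.1.** The function $\mathsf H$ is submodular, and every chain vector of $[m]$ lies in the polytope of Definition 2.4. Let $S$ be a sublevel set of $h$ and $B=S^c$. Then:

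- $h(S)=\mathsf H(S)$;
- $h_S$ is a convex combination of chain vectors of the model containing only the features in $S$;
- $h_B$ is a convex combination of chain vectors of $B$.

*Proof.* For $k\notin T$,
$$\mathsf H(T\cup\{k\})-\mathsf H(T)=I(z_k;\,y,z_{T^c\setminus\{k\}}),\tag{13}$$
which is nonincreasing in $T$. So $\mathsf H$ is submodular.

We use two facts about the base polytope of a submodular function, defined as in Definition 2.4. It is the convex hull of the vectors of successive increments along orderings (Edmonds, 1970). Its point of least norm attains equality on each of its own sublevel sets (Fujishige, 1980).

The second fact gives $h(S)=\mathsf H(S)$. Consequently, $h_S$ lies in the base polytope of $\mathsf H$ restricted to $S$, and $h_B$ lies in that of $T\mapsto\mathsf H(T\cup S)-\mathsf H(S)$. By (13), the increment vectors of these functions are the stated chain vectors, for the reversed orderings. ∎

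**Lemma D.2 (Diagonal overlaps).** In the notation of Appendix A, there are $A_d\to0$ and deterministic diagonal matrices $0\preceq Q_i\preceq I$ such that
$$\frac1n\sum_{i<n}\mathbb E\|W^\top U-Q_i\|\to0.$$

*Proof.* Constants here may depend on the model and on $\alpha$, but not on $d$ or $i$. We restrict $A$ to a bounded set. Let $p(y\mid z)$ be the likelihood, which is an indicator when $\Delta=0$. Put
$$\mathcal E_A(U)=\frac{\langle Y_A,UA\rangle}{\sqrt d},\qquad F(A)=\frac1d\log\int e^{d\mathcal E_A(U)}\prod_{j\le i}p(y_j\mid U^\top x_j)\,\mathrm dU .$$
The integrand is proportional to the posterior density, because $\|UA\|_F$ does not depend on $U$.

*Concentration of $F$.* By rotation invariance, $\mathbb E[F\mid W]$ is constant. As a function of $G$, $F$ is $O(d^{-1/2})$-Lipschitz. Removing one sample changes $dF$ by the logarithm of the predictive likelihood of its label.

This logarithm has bounded second moment. If $\Delta=0$, this holds because the label takes at most $2^m$ values. If $\Delta>0$, the predictive density is bounded above, and Jensen's inequality bounds its negative logarithm by a constant plus a multiple of the posterior mean squared residual. That residual is square integrable because $\mathbb Eg_k^4<\infty$.

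The Efron–Stein and Gaussian Poincaré inequalities, applied conditionally on $W$, give $\operatorname{Var}F=O(1/d)$.

*Concentration of the overlap.* Differentiate in $A$, keeping $W$, $G$ and the samples fixed. Then
$$\nabla\mathcal E_A=W^\top UA+d^{-1/2}U^\top Y_A,\qquad\nabla^2F\succeq d\operatorname{Cov}_{\rm post}(\nabla\mathcal E_A)-2I .$$
Also $\nabla F$ is the posterior mean of $\nabla\mathcal E_A$, and $\mathbb E\|\nabla F\|=O(1)$. Integrating the trace of the Hessian over a fixed box $\mathcal A$ gives
$$\int_{\mathcal A}\mathbb E\|\nabla\mathcal E_A(U)-\nabla F\|^2=O(1/d).$$
The function $F+\|A\|_F^2$ is convex. Bounding its derivatives by difference quotients with step $\delta$ gives
$$\int_{\mathcal A}\mathbb E\|\nabla F-\mathbb E\nabla F\|=O\big(\delta+\delta^{-1}d^{-1/2}\big),$$
and we take $\delta=d^{-1/4}$. Finally, $(U,Y_A)$ has the law of $(W,Y_A)$, so $d^{-1/2}U^\top Y_A=A+O_{L^2}(d^{-1/2})$.

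Let $\bar Q_i(A)=\mathbb EW^\top U$. On any closed box of invertible matrices, we have shown that
$$\int_{\mathcal A}\mathbb E\|W^\top U-\bar Q_i(A)\|\to0\qquad\text{uniformly in }i.\tag{14}$$

*Diagonality.* We have $\bar Q_i(A)=\mathbb E\bar W^\top\bar W$, where $\bar W=\mathbb E[W\mid\mathcal F_i]$. This matrix lies between $0$ and $I$. It increases with $AA^\top$, since $Y_A$ is equivalent to observing $\sqrt d\,W$ with noise covariance $(AA^\top)^{-1}$.

When $A$ is a multiple of the identity, flipping the sign of one column in both $W$ and $Y_A$ preserves the joint law with the data, because the links are even. So $\bar Q_i(sI)$ is diagonal.

Fix $J$. Since the traces telescope, some $j\in[J,2J)$ satisfies
$$\frac1n\sum_{i<n}\operatorname{tr}\big(\bar Q_i(2^{-j}I)-\bar Q_i(2^{-j-1}I)\big)\le\frac mJ .$$
Set $Q_i=\bar Q_i(2^{-j}I)$, and take a box of matrices with singular values in $[2^{-j-1},2^{-j}]$. By monotonicity and (14), some $A$ in this box satisfies
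$$\frac1n\sum_{i<n}\mathbb E\|W^\top U-Q_i\|\le\frac mJ+o(1).$$
Let $J\to\infty$ slowly with $d$. ∎

**Lemma D.3.** Let $z,z'$ be standard Gaussian variables with an arbitrary joint law. Let $\mathcal G$ be a $\sigma$-field, $g$ an even function and $q\in[0,1]$. Put
$$D=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z,z'\mid\mathcal G)\,\|\,\pi_q\big),\qquad J=I(g(z);\mathcal G)+I(g(z');\mathcal G).$$
Then, for every $R\ge1$,
$$D\ge(1-2^{10}R^4q^2)_+\,J-36q^2e^{-R^2/4}.$$
For the threshold link, $D\ge(1-q^2)J$.

*Proof.* Assume $D<\infty$, and consider first the threshold link. Under $\pi_q$, the signs $\epsilon=g(z)$ and $\epsilon'=g(z')$ have correlation $\rho\in[0,q^2]$, because $g$ is even and centered. Two-function hypercontractivity (O'Donnell, 2014) states that
$$\mathbb E[f(\epsilon)f'(\epsilon')]\le\|f\|_{1+\rho}\|f'\|_{1+\rho}.$$
Let $f_1,f_2$ be the conditional densities of the two signs given $\mathcal G$. The Donsker–Varadhan inequality, with test function $(\log f_1+\log f_2)/(1+\rho)$, gives
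$$D\ge\frac J{1+\rho}\ge(1-q^2)J .$$

In general we may assume $q\le1/(32R^2)$, since the claim is trivial otherwise. Let $f_1,f_2$ be the conditional densities of $|z|$ and $|z'|$ with respect to their unconditional laws. Put $I_1=I(|z|;\mathcal G)$ and $I_2=I(|z'|;\mathcal G)$, so that $I_1+I_2\ge J$. The test function $\log f_1+\log f_2$ gives
$$D\ge I_1+I_2-\mathbb E\log\mathbb E_{\pi_q}[f_1f_2].$$
Let $\phi_r$ be the normalized Hermite polynomials. By Mehler's formula and $\log(1+x)\le x$,
$$\log\mathbb E_{\pi_q}[f_1f_2]\le\sum_{r\ge2\text{ even}}q^r\,\mathbb E[\phi_r(z)\mid\mathcal G]\,\mathbb E[\phi_r(z')\mid\mathcal G].$$

Split $\phi_r$ at $|z|=R$. On $[-R,R]$ we have $|\phi_r|\le(4R)^r$, by the representation $\phi_r(t)=\mathbb E(t+\mathrm i\zeta)^r/\sqrt{r!}$ with $\zeta$ standard Gaussian. Outside this interval, $\|\phi_r\|_4^2\le3^r$ gives
$$\mathbb E[\phi_r^2\,\mathbf 1_{|z|>R}]\le3^re^{-R^2/4}.$$
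Center both parts, and apply Pinsker's inequality to the first and Jensen's to the second:
$$\mathbb E\big(\mathbb E[\phi_r(z)\mid\mathcal G]\big)^2\le4(16R^2)^rI_1+2\cdot3^re^{-R^2/4}.$$
The same bound holds for $z'$, with $I_2$. Summing the two geometric series yields
$$\mathbb E\log\mathbb E_{\pi_q}[f_1f_2]\le2^{10}R^4q^2(I_1+I_2)+36q^2e^{-R^2/4},$$
which proves the lemma. ∎
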